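# Weighted least squares estimators for interval censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** For interval censoring with two observation times, Groeneboom (2025) stated a Chernoff limit at rate $n^{1/3}$ for an isotonic least squares estimator, and left the proof incomplete. We prove a limit theorem that covers this estimator and allows a bounded random number of observation times, separated or not. An observation interval of length $r$ may receive any weight $w(r)$ with $w(r)$ nonincreasing and $rw(r)$ nondecreasing. In the non-separated case the weight $1/r$ raises the rate to $(n\log n)^{1/3}$, the rate of the minimax lower bound, and gives the smallest constant in this class. The exponent is sharp: for the weights $r^{-\alpha}$, $1<\alpha<2$, the gain over $n^{1/3}$ is lost.

*Keywords:* interval censoring, weighted least squares, Chernoff's distribution, integral equations, smooth functionals.

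## 1. Introduction

In the current status model, each unobservable $X_i\sim F_0$ is compared with a single observation time. The nonparametric maximum likelihood estimator (MLE) is then an isotonic least squares estimator. Its error at a point, multiplied by $n^{1/3}$, tends in law to a multiple of
$$Z=\operatorname{argmin}_t\{W(t)+t^2\},$$
where $W$ is standard two-sided Brownian motion [9].

With two observation times $0<U_i<V_i<1$ (case 2), the two methods give different estimators. Let $\Delta_{i0},\Delta_{i1},\Delta_{i2}$ indicate whether $X_i$ falls before, between or after these times. Groeneboom [7] considered the minimizer of
$$\sum_{i=1}^n\Big[w_{i0}\{F(U_i)-\Delta_{i0}\}^2+w_{i1}\{F(V_i)-F(U_i)-\Delta_{i1}\}^2+w_{i2}\{1-F(V_i)-\Delta_{i2}\}^2\Big].\tag{1.1}$$
For equal weights, Theorem 1 of [7] states a Chernoff limit at rate $n^{1/3}$. As is said there, the proof lacks a bound on the "off-diagonal terms", which couple the values of the estimator at different points. The reciprocal weights $1/U_i$, $1/(V_i-U_i)$, $1/(1-V_i)$ occur in [7] only in a simulation, where they did slightly worse.

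For the MLE, an $n^{1/3}$ limit was proved in [5] for the separated case, in which $V_i-U_i$ is bounded away from zero. For the non-separated case, a limit at rate $(n\log n)^{1/3}$ was conjectured in [9]. Birgé [1] showed that this is the minimax rate. He attained it with a histogram estimator whose weights decay like the reciprocal of the distance between bins. That estimator needs a bin width, is not monotone, and is asymptotically biased [8].

We obtain the limit distribution of the least squares estimator for all weights from equal to reciprocal, under mixed case censoring in the sense of [10] (Theorem 1). Equal weights give the theorem of [7], under weaker conditions and with a corrected constant. Reciprocal weights give the rate $(n\log n)^{1/3}$ without a tuning parameter (Corollary 1). Steeper powers lose this rate (Theorem 2).

**Example 1.** Let $F_0$ be uniform on $[0,1]$, let $(U,V)$ be uniform on the upper triangle, and take $t_0=1/2$. By Corollary 1, the error is asymptotically $(3n)^{-1/3}Z$ for equal weights and $(n\log n/3)^{-1/3}Z$ for reciprocal weights. These leading terms cross at $n=e^9\approx8100$. This is consistent with the absence of a gain at $n=1000$ in [7].

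The idea of first bounding $\int_0^t(\hat F_n-F_0)$ through an integral equation comes from [5]. The study of such equations, including the use of a maximum principle, is due to Geskus and Groeneboom; see [3] and the survey [6]. For reciprocal weights that bound is not enough, because the off-diagonal kernel has mass at all scales. We add a local argument that inverts a convolution operator in a weighted supremum norm.

## 2. The weighted least squares estimators

We rescale time to $[0,1]$. A subject has $K\ge1$ observation times
$$0=T_0<T_1<\dots<T_K<T_{K+1}=1.$$
We call the intervals $(T_{j-1},T_j]$ its *cells*. A cell is *inner* if both endpoints are observation times. We observe the cells and which of them contains $X$.

Let $J_t$ be the cell containing $t\in(0,1]$. For $J=(u,v]$ write $F(J)=F(v)-F(u)$, and for a weight function write $w(J)=w(v-u)$. Let $P$ be the law of one subject and $\mathbb P_n$ the empirical measure of $n$ independent subjects. The estimator $\hat F_n$ minimizes
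$$\mathbb P_n\sum_Jw(J)\{F(J)-1_J(X)\}^2\tag{2.1}$$
over distributions on $(0,1]$. For $K=2$ this is a criterion of the form (1.1). It is strictly convex in the values of $F$ at the observation times. We take the minimizer that jumps only at these times and at $1$, and call its jump points *atoms*.

**Lemma 1.** *The process*
$$D(t)=\mathbb P_n\,w(J_t)\{1_{J_t}(X)-\hat F_n(J_t)\},\qquad t\in(0,1],$$
*attains its maximum $\lambda$ at every atom.*

*Proof.* Move a small mass from an atom $\tau$ to $t$. The directional derivative of (2.1) is $2\{D(\tau)-D(t)\}$, and it must be nonnegative. ∎

We use two conditions.

**(C1)** $F_0$ has a density $f_0$ on $[0,1]$ that is bounded and bounded away from zero.

**(C2)** $K$ is bounded, and $(K,T_1,\dots,T_K)$ is independent of $X$. Given $K$, the observation times have a Lipschitz density on the simplex. The densities $h_1$ of $T_1$ and $h_2$ of $T_K$ satisfy $\inf(h_1+h_2)>0$.

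Let $h(u,v)$, $u<v$, be the density of the expected number of inner cells $(u,v]$. Extended symmetrically, $h$ is Lipschitz on $[0,1]^2$. It may vanish, for instance near the diagonal. In case 2 it is the density of $(U,V)$, and the conditions of Theorem 1 of [7] imply (C1) and (C2).

Let $\mathcal W$ be the class of functions $w$ on $(0,1]$ such that
$$w(1)=1,\qquad w\text{ is nonincreasing},\qquad \omega(r):=rw(r)\text{ is nondecreasing}.$$
It contains $r^{-\alpha}$ for $0\le\alpha\le1$. Its members are locally Lipschitz, with $1\le w(r)\le1/r$ and $|w'(r)|\le w(r)/r$. Put
$$\ell=(n\log n)^{-1/3},\qquad\bar w(r)=w(|r|\vee\ell).$$
This truncation enters the norming constants and the proofs. The estimator itself uses $w$.

Let $\nu_t$ describe the neighbours of an observation time at $t$:
$$\mathbb E\sum_{j=1}^K\varphi(T_{j-1},T_j,T_{j+1})=\int_0^1\!\!\int\varphi(u,t,v)\,d\nu_t(u,v)\,dt.$$
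We take the version obtained by integrating the densities in (C2), which is continuous in $t$ in total variation. With
$$w_-=\bar w(t-u),\quad w_+=\bar w(v-t),\quad p_-=F_0(t)-F_0(u),\quad p_+=F_0(v)-F_0(t),$$
define
$$
\begin{aligned}
a_n^2(t)&=\int\big\{w_-^2p_-(1-p_-)+w_+^2p_+(1-p_+)+2w_-w_+p_-p_+\big\}\,d\nu_t,\\
b_n(t)&=\tfrac12\int(w_-+w_+)\,d\nu_t .
\end{aligned}\tag{2.2}
$$

**Theorem 1.** *Assume (C1) and (C2), and let $f_0$ be continuous at $t_0\in(0,1)$. Let $w=w_n$ be any sequence in $\mathcal W$, and put*
$$\sigma_n=\big\{a_n^2(t_0)f_0(t_0)/b_n^2(t_0)\big\}^{1/3}.$$
*Then*
$$n^{1/3}\{\hat F_n(t_0)-F_0(t_0)\}/\sigma_n\xrightarrow{\ \mathcal D\ }Z.$$

**Corollary 1.** *Under the same conditions, put $h_0=h(t_0,t_0)$.*

(i) *Let $w\in\mathcal W$ be fixed, and suppose that $\int_0^1w<\infty$ or $h_0=0$. Then $\sigma_n$ tends to the finite positive number obtained by using $w$ in place of $\bar w$ in (2.2).*

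(ii) *If $h_0>0$ and $w(r)=1/r$, then*
$$(n\log n)^{1/3}\{\hat F_n(t_0)-F_0(t_0)\}\xrightarrow{\ \mathcal D\ }\{6f_0(t_0)^2/h_0\}^{1/3}Z.$$

(iii) *If $h_0>0$, every sequence in $\mathcal W$ satisfies $\liminf\sigma_n^3\log n\ge6f_0(t_0)^2/h_0$.*

**Remark 1.** For $K=2$ and $w\equiv1$, (2.2) gives the constants $a_{t_0}^2$ and $b_{t_0}$ of [7]. The scale is printed there as $(a_{t_0}f_0(t_0)/b_{t_0})^{2/3}$. The power of $f_0(t_0)$ must be $1/3$, as invariance under a change of time unit also shows.

**Remark 2.** In case 2, the rate in (ii) and the dependence on $f_0(t_0)$ and $h_0$ are those of the local minimax lower bound in [8, Theorem 2.1]. The limit is the one conjectured for the MLE in [9].

The next result shows that Theorem 1 stops at the right power.

**Theorem 2.** *Assume (C1) and (C2), and let $w(r)=r^{-\alpha}$ with $1<\alpha<2$. For almost every $t$ with $h(t,t)>0$, the sequence $n^{1/3}\{\hat F_n(t)-F_0(t)\}$ does not tend to zero in probability.*

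These results are proved in the Appendix, using the global bounds of the next section.

## 3. Smooth functional theory

Write $g=\hat F_n-F_0$, $L=\log n$ and $R=n^{-1/10}$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$ or on $w\in\mathcal W$. Inequalities between random quantities are asserted on events whose probability tends to one.

Split $D=N-A-V+S-Q$, where
$$
\begin{aligned}
N(t)&=\mathbb P_n\bar w(J_t)\{1_{J_t}(X)-F_0(J_t)\},\\
A(t)&=P\,\bar w(J_t)g(J_t),& V(t)&=(\mathbb P_n-P)\,\bar w(J_t)g(J_t),\\
S(t)&=\mathbb P_n(w-\bar w)(J_t)1_{J_t}(X),& Q(t)&=\mathbb P_n(w-\bar w)(J_t)\hat F_n(J_t).
\end{aligned}
$$
The terms $S$ and $Q$ are nonnegative and involve only *short* cells, those of length less than $\ell$. By Lemma 1,
$$A+\lambda\le N-V+S\ \text{ at atoms},\qquad A+\lambda\ge N-V-Q\ \text{ everywhere}.\tag{3.1}$$
Differentiation gives $A'=-\mathcal Lg$ almost everywhere, where
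$$\mathcal Lg(t)=\kappa(t)g(t)+\int_0^1k(t,s)\{g(t)-g(s)\}\,ds,\tag{3.2}$$
$$k(t,s)=\bar w(t-s)h(t,s),\qquad\kappa(t)=\bar w(t)h_1(t)+\bar w(1-t)h_2(t).$$

Only subjects with $K=1$ contribute to $h_2(0)$ and $h_1(1)$. So (C2) gives $h_1(0)>0$ and $h_2(1)>0$. With $\Lambda=1+\log w(\ell)\lesssim L$, it follows that
$$\kappa(t)\asymp\bar w(t)+\bar w(1-t),\qquad\int_0^1\bar w\le\Lambda,\qquad\int_0^1|\kappa'|/\kappa\lesssim\Lambda.\tag{3.3}$$

We use three standard bounds for $\mathcal E=\mathbb E\sup_f|(\mathbb P_n-P)f|$.

* **(E1)** For a class of VC type with envelope $\bar f$, we have $\mathcal E\lesssim(P\bar f^2/n)^{1/2}$ [11, Theorem 2.14.1].
* **(E2)** If also $\bar f\le M$ and $Pf^2\le\sigma^2$, with $1\le\sigma\le M\le n$, then $\mathcal E\lesssim\sigma(L/n)^{1/2}+ML/n$ [2, Corollary 5.1].
* **(E3)** For any class with $|f|\le M$ and $Pf^2<\sigma^2$, we have $\mathcal E\lesssim\mathcal J/\sqrt n+M\mathcal J^2/(n\sigma^2)$. Here $\mathcal J=\int_0^\sigma\{1+\log N_{[\,]}(r)\}^{1/2}dr$ is the $L_2(P)$ bracketing integral [11, Lemma 3.4.2].

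We apply (E1) and (E2) to sums of boundedly many terms, each a fixed function times an indicator from a VC class times a scalar in $[0,1]$. Such classes are of VC type, uniformly in $n$.

For an interval $I$, let $I^\ell$ be its $\ell$-neighbourhood in $[0,1]$, and put $h_I=R+\sup_{I^\ell\times I^\ell}h$.

**Lemma 2.** (a) *Simultaneously for all intervals $I\subset[\ell,1-\ell]$,*
$$\int_IQ\lesssim h_I\,\omega(\ell)\,\ell^2\,\hat F_n(I^\ell).$$
(b) *Let $S_0$ be the contribution of the inner cells to $S$. For fixed $1<p<2$ and $|I|\gtrsim\ell$,*
$$\mathbb E\sup_IS_0\lesssim\omega(\ell)L\ell^2\{h_I|I|/(L\ell)\}^{1/p}.$$

*Proof.* (a) Short cells meeting $I$ are inner. By Fubini's theorem,
$$\int_IQ\le\omega(\ell)\int_{I^\ell}\mathbb P_n\{J_s\text{ is inner and short}\}\,d\hat F_n(s).$$
The interval $[(i-1)\ell,(i+2)\ell]$ contains an inner cell with probability $\lesssim\{h(i\ell,i\ell)+R\}\ell^2$. Since $nR\ell^2/L\to\infty$, Bernstein's inequality gives the same bound for the empirical frequencies, for all $i$ at once.

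(b) First let $|I|\le\ell$. Put $\chi=1/|J_X|$ if the cell $J_X$ is inner, short and meets $I$, and $\chi=0$ otherwise. Then $\sup_IS_0\le\omega(\ell)\mathbb P_n\chi$, and for $1\le q<2$,
$$P\chi^q\lesssim h_I\ell\int_0^\ell r^{1-q}dr\lesssim h_I\ell^{3-q}.$$
Rosenthal's inequality for nonnegative variables and $n\ell^3=1/L$ give
$$\mathbb E(\mathbb P_n\chi)^p\lesssim n^{1-p}P\chi^p+(P\chi)^p\lesssim(L\ell^2)^ph_I/L.$$
For general $I$, sum these $p$th moments over a partition into intervals of length at most $\ell$. ∎

**Lemma 3.** *For every $\eta>0$,*
$$\|g\|_\infty=O_p(n^{-1/4+\eta}),\qquad\sup_t\Big|\int_0^tg\Big|=O_p(n^{-1/2+\eta}).$$
*If $w\equiv1$, this holds with $\eta=0$.*

*Proof.* **Step 1: the random terms.** Put $m(t)=w(\{t\wedge(1-t)\}\vee\sqrt\ell)$. Then $1\le m\lesssim\kappa$, and $m(t)\asymp m(t')$ for $|t-t'|\le\sqrt\ell$. We claim that, for every $\eta>0$,
$$\zeta:=n^{-1/2}+\sup_t(|N|+|V|+S)(t)/m(t)=O_p(n^{-1/2+\eta}).\tag{3.4}$$

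For $N$, use (E1) with the envelope $\sum_J\bar w(J)|1_J(X)-F_0(J)|$. Its second moment is $\lesssim\int_0^1r\bar w(r)^2dr\le\Lambda$.

For $V$, write
$$V(t)=\int Y(t,s)\,dg(s),\qquad Y(t,s)=(\mathbb P_n-P)\bar w(J_t)1_{J_t}(s).\tag{3.5}$$
Monotonicity of $\omega$ gives $\int_0^{\sqrt\ell}\bar w^2\le2w(\sqrt\ell)^2$. Therefore
$$P\bar w(J_t)^2\lesssim\int_0^1r\bar w^2\,dr+\int_{t\wedge(1-t)}^1\bar w^2\,dr\lesssim Lm(t)^2 .$$
By (E2),
$$\sup_{s,t}|Y(t,s)|/m(t)=O_p(L/\sqrt n).\tag{3.6}$$
This bounds $V$, since $g$ has total variation at most $2$.

For $S_0$, use Lemma 2(b) with $p$ close to $2$. The remaining short cells contribute only where $m=w(\sqrt\ell)$, and their total contribution has mean $\lesssim\int_0^\ell\omega\le\ell^{3/2}w(\sqrt\ell)$. This proves (3.4). If $w\equiv1$, then $S=0$ and (E1) gives $\zeta=O_p(n^{-1/2})$.

**Step 2: the supremum norm.** Let $x=\|g\|_\infty$ and $y=n^{-1/4}$. Since $g$ decreases between atoms, some atom $\tau$ has $g(\tau)=x$ or $g(\tau-)=-x$. We treat the first case; the second is its mirror image.

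Suppose $x\ge C\Lambda y$ with $C$ large. Since $F_0(\tau)\le1-x$, we have $\tau+3y\le1$. On $[\tau,\tau+2y]$ we have $g\ge x-O(y)$, and so
$$\mathcal Lg\ge\kappa x/2-O(\Lambda y)\gtrsim m(\tau)x.$$
For $t\in[\tau+y,\tau+2y]$, (3.1) now gives
$$m(\tau)xy\lesssim A(\tau)-A(t)\lesssim m(\tau)\zeta+Q(t).$$
By Lemma 2(a), the average of $Q$ over these $t$ is $\lesssim\ell^2x/y=o(xy)$. Hence $x\lesssim\zeta/y$. As $\zeta\ge y^2$, in all cases
$$\|g\|_\infty\lesssim\rho:=\Lambda\zeta n^{1/4}.$$

**Step 3: $A$ is nearly constant.** Let $t\le1/2$. For large $C$, the interval $(t,t+C\rho]$ contains an atom. On this interval $m\lesssim\kappa(t)$ and $|A'|\lesssim\Lambda\rho\kappa(t)$. Apply the first inequality in (3.1) at that atom, and average the second over $[t+\rho,t+2\rho]$. Since $\zeta+\ell^2\lesssim\rho^2$, we get
$$|A(t)+\lambda|\lesssim\Lambda\rho^2\kappa(t).\tag{3.7}$$
For $t>1/2$, use intervals to the left of $t$.

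**Step 4: the integral equation.** Let $\psi\in C^1[0,1]$ with $\|\psi\|_\infty\le1$ and $\|\psi'\|_1\le1$. The equation $\mathcal L\phi=\psi$ reads
$$\phi(t)=\frac{\psi(t)+\int k(t,s)\phi(s)\,ds}{\kappa(t)+\int k(t,s)\,ds}.$$
For each $n$, the right side is a contraction on $C[0,1]$, and its fixed point is Lipschitz. Evaluating (3.2) at the extrema of $\phi$ gives $\|\phi\|_\infty\lesssim1$. The equation then gives $\kappa|\phi|\lesssim\Lambda$.

Substitute $s=t+z$ in (3.2) and differentiate. Almost everywhere,
$$
\begin{aligned}
\mathcal L(\phi')(t)={}&\psi'(t)-\kappa'(t)\phi(t)-\int_{-t}^{1-t}\bar w(z)\,\partial_t[h(t,t+z)]\,\{\phi(t)-\phi(t+z)\}\,dz\\
&-k(t,0)\{\phi(t)-\phi(0)\}+k(t,1)\{\phi(t)-\phi(1)\}.
\end{aligned}
$$
By (3.3), the right side has $L_1$ norm $\lesssim\Lambda^2$. Since $k$ is symmetric and nonnegative,
$$\int\kappa|\phi'|\le\int\operatorname{sgn}(\phi')\,\mathcal L(\phi')\lesssim\Lambda^2.$$
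Symmetry of $\mathcal L$ and (3.7) now yield
$$\Big|\int g\psi\Big|=\Big|\int\phi\,\mathcal Lg\Big|=\Big|\int(A+\lambda)\phi'-\big[(A+\lambda)\phi\big]_0^1\Big|\lesssim\Lambda^3\rho^2.$$
This holds for all such $\psi$ at once. Let $\psi$ approach $1_{[0,t]}$ and use (3.4). For $w\equiv1$, note that $\Lambda=1$. ∎

**Remark 3.** For $w\equiv1$, Lemma 3 and integration by parts in $v$ give
$$\int_{t_0}^{t_0+n^{-1/3}t}\int_u^1g(v)h(u,v)\,dv\,du=O_p(n^{-5/6}),$$
and likewise for the integral over $v<u$. This is the order expected in Section 5.3 of [7].

## 4. Conclusion

One limit theorem covers all weights in $\mathcal W$, for separated and non-separated observation times. In the non-separated case, equal weights have asymptotic efficiency zero relative to reciprocal weights. Among the powers $r^{-\alpha}$ with $0\le\alpha<2$, only $\alpha=1$ improves on the cube root rate.

Theorem 2 is a lower bound only, and we do not identify a limit law for $\alpha>1$. We also make no claim about the MLE.

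## 5. Appendix

In Sections 5.1–5.3 we move the origin of time to $t_0$ and put $g=0$ outside the time interval. Write
$$f=f_0(0),\quad a_n=a_n(0),\quad B(t)=\kappa(t)+\int k(t,s)\,ds=2b_n(t),\quad B=B(0),\quad\bar h=h_0+R.$$
The local scale is $\delta=n^{-1/3}\sigma_n/f$. It satisfies
$$a_n(\delta/n)^{1/2}=\tfrac12Bf\delta^2.\tag{5.1}$$
Finally, let
$$G(t)=\int_0^tg,\qquad\xi(t)=\frac{N(t)-N(0)}B,\qquad p_\epsilon(t)=\epsilon^{5/4}(\epsilon+|t|)^{3/4},$$
$$\pi(z)=B^{-1}h_0\,\bar w(z)1_{\{|z|\le R\}}.$$

### 5.1. Variance and drift of the limit process

**Lemma 4.** *Let $r_0=Ln^{-1/3}$.*

(a) *$a_n\gtrsim1$, $B\gtrsim1$ and $\ell\lesssim\delta\lesssim n^{-1/3}$.*

(b) *$\bar h^{2/3}\omega(R)\lesssim B/L$ and $\bar h\int_0^{r_0}r\bar w^2\,dr=o(a_n^2)$.*

(c) *$\pi(z)\lesssim1/\{L(|z|\vee\ell)\}$, and $\int\pi\le1-c$ for a constant $c>0$.*

(d) *$a_n(t)/a_n\to1$ uniformly for $|t|\le4R$.*

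*Proof.* The integrand of $a_n^2$ is at least $2p_-p_+$, so $a_n\gtrsim1$. It can also be written as
$$w_-^2p_-+w_+^2p_+-(w_-p_--w_+p_+)^2,$$
and the last square is bounded. Hence
$$a_n^2(t)=\int\bar w(z)^2|F_0(t+z)-F_0(t)|\,h(t,t+z)\,dz+c_n(t),\tag{5.2}$$
where the $c_n$ are uniformly bounded near $0$ and equicontinuous at $0$. For the equicontinuity, note that neighbours within distance $\eta$ of $t$ have $\nu_t$-mass $O(\eta)$, and that the weights are uniformly Lipschitz on $[\eta,1]$. Since $h$ is Lipschitz, we get
$$a_n^2\asymp1+h_0\int_0^1r\bar w^2\,dr,\qquad B\asymp1+h_0\int_0^1\bar w\,dr .$$
The bound $r\bar w\le1$ and the Cauchy–Schwarz inequality give $B^2/L\lesssim a_n^2\lesssim B$. This proves (a).

Parts (b) and (c) are immediate if $h_0=0$. If $h_0>0$, then
$$B\gtrsim\int_R^1w\gtrsim\omega(R)L,\qquad a_n^2\gtrsim\omega(R)^2L,\qquad\int_0^{r_0}r\bar w^2\,dr\lesssim\omega(R)^2\log L.$$
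This gives (b) and the pointwise bound in (c). The bound on $\int\pi$ follows from
$$B\int\pi\lesssim\omega(R)L\lesssim\int_R^1w\lesssim B\Big(1-\int\pi\Big).$$

For (d), split the integral in (5.2) at $|z|=\eta$. The outer part is equicontinuous in $t$. In the inner part, replacing $h(t,t+z)$ by $h(0,z)$ costs $O(RL)$. Moreover, $|F_0(t+z)-F_0(t)|/(f|z|)$ is uniformly close to $1$ there when $\eta$ is small. ∎

**Lemma 5.** *We have $\sup_{|t|\le2R}|\xi(t)|/p_\delta(t)=O_p(1)$. The process $W_n(s)=-2\xi(\delta s)/(f\delta^2)$ converges in distribution to $W$, uniformly on compacta.*

*Proof.* For $t>0$,
$$N(t)-N(0)=\mathbb P_n\sum_jd_j1_{\{0\le T_j<t\}},$$
where $d_j$ is the jump of $t\mapsto\bar w(J_t)\{1_{J_t}(X)-F_0(J_t)\}$ at $T_j$. The case $t<0$ is similar. Given the observation times, $d_j$ is centred, and its variance is the integrand of $a_n^2(T_j)$. By (E1), Lemma 4(d) and (5.1),
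$$\mathbb E\sup_{|t|\le y}|\xi(t)|\lesssim B^{-1}a_n(y/n)^{1/2}\lesssim\delta^2(y/\delta)^{1/2},\qquad\delta\le y\le4R.$$
Divide by $p_\delta(y)$ and sum over $y=2^j\delta$ to get the first claim.

Now restrict to $[-M\delta,M\delta]$. The weighted indicators of two distinct cells have bounded conditional covariance, and $d_i,d_j$ share a cell only if $|i-j|\le1$. So the terms with $i\ne j$ contribute to the second moments at most a constant times
$$\delta^2+\delta\bar h\int_0^{r_0}r\bar w^2\,dr=o(a_n^2\delta).$$
By Lemma 4(d), the covariances of $W_n$ converge uniformly on compacta to those of $W$.

Take as envelope twice the sum of $\bar w(J)|1_J(X)-F_0(J)|$ over the cells with an endpoint in $[-M\delta,M\delta]$. Its second moment is $O(a_n^2\delta)$. The part from cells shorter than $r_0$ has second moment $o(a_n^2\delta)$, by Lemma 4(b). The rest is bounded by $O(1/r_0)=o(a_n\sqrt{n\delta})$. Thus the Lindeberg condition holds, and the central limit theorem for classes changing with $n$ [11, Theorem 2.11.22] applies. ∎

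### 5.2. Proof of Theorem 1 and Corollary 1

The following lemma is proved in Section 5.3.

**Lemma 6.** *We have $\sup_t|G(t)|/p_\delta(t)=O_p(1)$. There is a random $\mu=O_p(\delta^2)$ such that, for each $M$,*
$$\min_{\text{atoms }|\tau|\le M\delta}(G+\xi-\mu)(\tau)\ge-o_p(\delta^2),\qquad\int_{-M\delta}^{M\delta}(G+\xi-\mu)_+=o_p(\delta^3).$$

*Proof of Theorem 1.* Define the convex function
$$\Phi_n(s)=\frac1{f\delta^2}\Big[\int_0^{\delta s}\{\hat F_n(u)-F_0(0)\}\,du-\mu\Big]=\frac{G(\delta s)-\mu}{f\delta^2}+\frac{s^2}2+o(1),$$
where the remainder is uniform on compacta. Its kinks are the rescaled atoms. Its right derivative at $0$ is the statistic in Theorem 1.

By Lemma 6 and convexity, $\Phi_n$ is tight for uniform convergence on compacta. Take a subsequential limit $(\Phi,W)$ of $(\Phi_n,W_n)$, with an almost sure representation, and put $\Psi(s)=\{W(s)+s^2\}/2$. Lemma 6 has three consequences.

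* The integral bound gives $\Phi\le\Psi$.
* On a compact interval where $\Phi<\Psi$, the bound at atoms eventually excludes kinks of $\Phi_n$. So $\Phi$ is affine on each component of $\{\Phi<\Psi\}$.
* We have $\Phi(s)=s^2/2+O(|s|^{3/4})$ as $|s|\to\infty$. So these components are bounded.

Hence $\Phi$ is the greatest convex minorant of $\Psi$.

For each $c$, the minimizer of $\Psi(s)-cs$ is almost surely unique and distributed as $Z+c$. The law of $Z$ is continuous and symmetric [4]. By the switch relation between slopes and minimizers, $\Phi'(0-)$ and $\Phi'(0+)$ both have the law of $Z$, so they are equal almost surely. Convexity now gives $\Phi_n'(0+)\to\Phi'(0)$. ∎

*Proof of Corollary 1.* Part (i) follows by monotone convergence. If $h_0=0$, the limits are finite because $h(0,z)\lesssim|z|$.

For (ii), we have $b_n(0)\sim h_0L/3$, and $a_n^2\sim2h_0fL/3$ by (5.2).

For (iii), we may assume $b_n(0)\to\infty$, because $a_n\gtrsim1$. Given $\varepsilon>0$, choose $\eta$ so small that
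$$a_n^2\ge(2-\varepsilon)h_0f\int_\ell^\eta rw^2\,dr.$$
Then $b_n(0)\sim h_0\int_\ell^\eta w$. The claim follows from $(\int_\ell^\eta w)^2\le\log(1/\ell)\int_\ell^\eta rw^2\,dr$. ∎

### 5.3. The off-diagonal terms are negligible

We prove Lemma 6 in five steps.

**Step 1: the remainders $S$ and $V$.** We show that
$$\sup_{|t|\le2R}\frac{S(t)+|V(t)-V(0)|}{B\,p_\delta(t)}=o_p(1).\tag{5.3}$$
Let $\delta\le y\le4R$. Lemma 2(b) with $p=3/2$ and Lemma 4 give
$$\mathbb E\sup_{|t|\le y}S(t)\lesssim BL^{-2/3}\delta^2(y/\delta)^{2/3}.\tag{5.4}$$

For $V$, put $z=n^{-1/5}$ and $x=n^{-6/25}$. By Lemma 3 we may assume $\|g\|_\infty\le x$. Then $g$ has variation $\lesssim z$ on each interval $[t-z,t+z]$. The bound (3.6) also holds when only cells with $|J|\le z$ are counted. By (3.5), these cells contribute $O_p(zL/\sqrt n)=o_p(\delta^2)$ to $V(t)$, uniformly for $|t|\le2R$.

The other cells contribute to $V(t)-V(0)$ through $\mathbb P_n-P$ applied to a member of the class
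$$\sum_{|J|>z}\bar w(J)\,(F-F_0)(J)\,\{1_J(t)-1_J(0)\},\qquad|t|\le y,\quad\|F-F_0\|_\infty\le x,$$
where $F$ ranges over distribution functions. Only cells with an endpoint in $[-y,y]$ occur. The expected sum of $\bar w(J)^2$ over them is $\lesssim v^2:=y/z$. So members of the class have $L_2$ norm $\lesssim vx$ and supremum norm $\lesssim x/z$.

Both $F(J)$ and $1_J(t)$ are increments over $J$ of monotone functions with values in $[0,1]$. Such functions have $L_2$ bracketing entropy $\lesssim1/r$ at radius $r$, under every probability measure [11, Theorem 2.7.5]. Hence our class has $\log N_{[\,]}(rv)\lesssim1/r$, and $\mathcal J\lesssim v\sqrt x$. By (E3) and (5.1), the expected supremum is at most a constant times
$$\Big(\frac{xy}{zn}\Big)^{1/2}+\frac1{zn}\lesssim n^{-1/50}B\delta^2(y/\delta)^{1/2}.\tag{5.5}$$
Divide (5.4) and (5.5) by $Bp_\delta(y)$ and sum over $y=2^j\delta$. This proves (5.3).

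**Step 2: reduction to a convolution.** Put $\gamma=\|G\|_\infty$ and
$$\Gamma(t)=\int_0^t(g-\pi*g).$$
Extend $h$ to a bounded Lipschitz function on the plane. Then
$$
\begin{aligned}
\mathcal Lg(u)-B(g-\pi*g)(u)={}&\{B(u)-B\}g(u)\\
&-\int_{-1}^1\bar w(z)\{h(u,u+z)-h(0,z)\}g(u+z)\,dz\\
&-\int_{-1}^1q(z)g(u+z)\,dz,
\end{aligned}
$$
where $q(z)=\bar w(z)\{h(0,z)-h_01_{\{|z|\le R\}}\}$.

Integrate over $u$ from $0$ to $t$, with $|t|\le2R$. Near $0$, the function $B(\cdot)$ has Lipschitz constant $\lesssim L$. Integration by parts in $u$ therefore bounds the first two terms by $O(L|t|\gamma)$. The supremum and total variation of $q$ are $\lesssim1/R$, so integration by parts in $z$ bounds the third by $O(|t|\gamma/R)$. Thus
$$A(0)-A(t)=B\Gamma(t)+O(|t|\gamma/R).$$
We have $\delta^{5/4}R^{3/4}\gtrsim n^{-59/120}L^{-5/12}$, so Lemma 3 gives $\gamma=o_p(\delta^{5/4}R^{3/4})$. The last error is therefore $o_p(1)p_\delta(t)$, uniformly for $|t|\le2R$.

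Put $\mu=\{A(0)+\lambda-N(0)+V(0)\}/B$. By (3.1), (5.3) and $|\Gamma|\le4\gamma$, there is a nonnegative $\theta_n=o_p(1)$ such that
$$\Gamma+\xi-\mu\ge-\theta_np_\delta\quad\text{at atoms in }[-2R,2R],\tag{5.6}$$
$$\Gamma+\xi-\mu\le\theta_np_\delta+Q/B\quad\text{on }[-2R,2R],\tag{5.7}$$
$$|\Gamma|\le\theta_np_\delta\quad\text{outside }[-R,R].\tag{5.8}$$
Lemmas 2(a) and 4 also give, for intervals $I\subset[-2R,2R]$,
$$\int_IQ/B\lesssim L^{-1}\delta^2\hat F_n(I^\ell).\tag{5.9}$$

**Step 3: a bound on $G$ gives a better bound on $\Gamma$.** Let $\epsilon$ be the smallest number $\ge\delta$ such that $|G|\le p_\epsilon$ on $\mathbb R$. Then $\epsilon\le\delta\vee\sqrt\gamma=o_p(R)$. Put
$$\Xi=\theta_n+\sup_{|t|\le2R}\frac{|\xi(t)|}{p_\delta(t)}=O_p(1),\qquad\beta=\Xi\,(\delta/\epsilon)^{5/4}+L^{-1/2}.$$
Note that $|\xi|+\theta_np_\delta\le\beta p_\epsilon$ on $[-2R,2R]$. We claim that
$$|\mu|\lesssim\beta\epsilon^2,\qquad|\Gamma|\lesssim\beta p_\epsilon\ \text{ on }\mathbb R.\tag{5.10}$$

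Fix $|t|\le R$ and put $x=p_\epsilon(t)^{1/2}$. Then $\epsilon\le x\le\epsilon+|t|$, and $x=o_p(R)$ uniformly in $t$. Moreover,
$$|G(t+z)|\le p_\epsilon(t+z)\le x^2(1+|z|/x)^{3/4},\qquad z\in\mathbb R.\tag{5.11}$$

Between atoms, $G''=-f_0\le-\inf f_0$. Over an interval of length $Cx$ without atoms, the second difference of $G$ therefore has size $\gtrsim C^2x^2$. If the interval has $t$ as an endpoint, this contradicts (5.11) for large $C$. So, for a large constant $C$, the interval $I=[t-Cx,t+Cx]$ contains consecutive atoms $\tau\le t<\tau'$.

Monotonicity of $\hat F_n$ gives
$$\frac{G(s)-G(s-x)}x-O(x)\le g(s)\le\frac{G(s+x)-G(s)}x+O(x).$$
Hence $|g|\lesssim x$ within any fixed multiple of $x$ from $t$.

Split $\pi=\pi_1+\pi_2$, where $\pi_2=\min\{\pi,\pi(x)\}$. Then $\pi_1$ is supported on $[-x,x]$; call its mass $m_1<1$. For $s\in I$, Lemma 4(c) and (5.11) give
$$|\pi_2*g(s)|\le\int_{r\ge x}|G(s+r)-G(s-r)|\,|d\pi(r)|\lesssim\sum_{j\ge0}\frac{2^{3j/4}x^2}{L\,2^jx}\lesssim\frac xL,\tag{5.12}$$
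and
$$|\pi_1*G(s)-m_1G(s)|\lesssim x\int_{-x}^x|z|\pi(z)\,dz\lesssim\frac{x^2}L.$$
Consequently,
$$\Gamma=(1-m_1)G+\text{constant}+O(x^2/L)\quad\text{on }I.\tag{5.13}$$

Since $G$ is concave on $[\tau,\tau']$, (5.13) and (5.6) give
$$\Gamma(t)\ge\min\{\Gamma(\tau),\Gamma(\tau')\}-O(x^2/L)\ge\mu-O(\beta x^2).$$
For the upper bound, average (5.7) over $[t,t+xL^{-1/2}]$. By (5.13), $\Gamma$ varies by $O(x^2L^{-1/2})$ on this interval. Its $\ell$-neighbourhood has $\hat F_n$-mass $\lesssim x$, so by (5.9) the average of $Q/B$ is $O(\delta^2L^{-1/2})$. Hence $\Gamma(t)\le\mu+O(\beta x^2)$.

We have shown that $|\Gamma-\mu|\lesssim\beta p_\epsilon$ on $[-R,R]$. Together with $\Gamma(0)=0$ and (5.8), this proves (5.10).

**Step 4: inversion.** The function $G$ is bounded, and $G=\Gamma+\pi*G+\text{constant}$. By Lemma 4(c) we can iterate:
$$G=\Gamma+\Pi*\Gamma+\text{constant},\qquad\Pi=\sum_{j\ge1}\pi^{*j},\qquad\int\Pi\lesssim1.$$
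Convolutions of symmetric unimodal densities are symmetric unimodal (Wintner's theorem; see [12, Chapter 1]). So $\Pi$ is a mixture, of bounded total mass, of the uniform densities $u_r$ on $[-r,r]$. For every $r$,
$$|u_r*\Gamma(t)-u_r*\Gamma(0)|\le\min(2,|t|/r)\sup_{|s|\le r+|t|}|\Gamma(s)|\lesssim\beta p_\epsilon(t).$$
The last bound follows from (5.10) by treating $r\le\epsilon+|t|$ and $r>\epsilon+|t|$ separately. Since $G(0)=0$, we obtain $|G|\lesssim\beta p_\epsilon$ on $\mathbb R$.

For $\epsilon'<\epsilon$ we have $p_{\epsilon'}\ge(\epsilon'/\epsilon)^2p_\epsilon$. If $\epsilon>\delta$, minimality of $\epsilon$ therefore forces $\beta\gtrsim1$, and so $(\epsilon/\delta)^{5/4}\lesssim\Xi$. Thus $\epsilon=O_p(\delta)$. This is the first assertion of Lemma 6, and (5.10) gives $\mu=O_p(\delta^2)$.

**Step 5: removal of the convolution.** Use Step 3 with $t=0$, $x=\epsilon$ and $C\ge M$. On $[-M\delta,M\delta]$ we have $|g|=O_p(\delta)$, and $|\pi_2*g|=O_p(\delta/L)$ by (5.12). By Lemma 4,
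$$m_1\lesssim\frac{1+\log_+(\epsilon/\ell)}L=O_p\Big(\frac{\log L}L\Big).$$
Hence $\pi*g=o_p(\delta)$ and $\Gamma=G+o_p(\delta^2)$, uniformly on this interval. The remaining assertions of Lemma 6 now follow from (5.6), (5.7) and (5.9). ∎

### 5.4. Proof of Theorem 2

If the error were of smaller order than $n^{-1/3}$, the atoms would be dense on that scale. We show that a single short cell containing its $X$ then gives $D$ a jump that contradicts Lemma 1.

We return to the time interval $[0,1]$ and put $e=n^{-1/3}$ and $\Upsilon=e^{3-\alpha}$. Suppose that $g(t)/e\to0$ in probability for all $t$ in a set $\mathcal A$ of positive measure on which $h(t,t)>0$. We may assume that $\mathcal A$ lies in a compact subinterval of $(0,1)$ on which $h(t,t)\gtrsim1$.

**Choice of a window.** Define
$$\mathcal M(t)=e^{\alpha-1}\int(e+|s-t|)^{-\alpha}\,|dg|(s),$$
so that $\int\mathcal M(t)\,dt\lesssim1$. By dominated convergence and the $L_1$-continuity of translates of $1_{\mathcal A}$,
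$$\int_{\mathcal A}\int_{-3}^3\mathbb E\min\{1,|g(t+es)|/e\}\,ds\,dt\to0.$$
We can thus choose $t_n\in\mathcal A$ such that the inner integral tends to zero and $\mathcal M=\mathcal M(t_n)$ has bounded mean. Monotonicity of $\hat F_n$ then gives
$$\sup_{|s-t_n|\le2e}|g(s)|=o_p(e).\tag{5.14}$$
In particular, the longest subinterval of $[t_n-e,t_n+e]$ without atoms has length $o_p(e)$.

Fix a small $\theta>0$. Let $I=[t_n-\theta e,t_n+\theta e]$ and $\vartheta=\theta^{1-\alpha/2}$. Relations (3.1), (3.2) and (3.5) hold for any nonincreasing weight and any truncation level, and we now use them with $\ell=\sqrt\theta\,e$. Below, constants in $\lesssim$ do not depend on $\theta$, whereas $O$, $O_p$ and $o_p$ refer to fixed $\theta$.

**The term $A$.** Extend $g$ and $h$ as before, and write
$$\mathcal Lg(u)=B(u)g(u)-\int_{-1}^1\bar w(z)h(u,u+z)g(u+z)\,dz.$$
By (5.14), the first term and the integral over $|z|\le e$ are $o_p(e^{2-\alpha})$ on $I$. The oscillation of the rest over $I$ is at most a constant times
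$$\int_{|z|>e}|z|^{-\alpha}\{\theta e+|dg|(I+z)\}\,dz\lesssim\theta e^{2-\alpha}(1+\mathcal M).$$
By Markov's inequality, $\mathcal M>\theta^{-3/2}$ has probability $\lesssim\theta^{3/2}$. So, outside an event of probability $\lesssim\theta^{3/2}+o(1)$, the function $A$ differs on $I$ from an affine function by $\lesssim\theta^{1/2}\Upsilon\le\vartheta\Upsilon$.

**The terms $V$ and $S$.** Consider the shells $z\le e+|s-t_n|<2z$, with $z=2^je$, $j\ge0$. For $t\in I$ and $s$ in such a shell, the functions defining $Y(t,s)-Y(t_n,s)$ have an envelope with second moment $O(ez^{1-2\alpha})$. By (E1), the supremum of this difference has mean $O(e^2z^{1/2-\alpha})$. The shell has $|dg|$-mass $\lesssim\min(1,\mathcal Me^{1-\alpha}z^\alpha)$. Summing separately over $z\le1/L$ and $z>1/L$ gives
$$\sup_{t\in I}|V(t)-V(t_n)|=O_p(\Upsilon L^{-1/2}+e^2L^\alpha)=o_p(\Upsilon).$$
Also, $S=0$ on $I$ outside an event of probability $\lesssim n\ell^3=\theta^{3/2}$.

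**The terms $N$ and $Q$.** Call a subject *marked* if its $X$ lies in an inner cell $(u,v]$ with $|u-t_n|\le\theta e/2$ and $e\le v-u\le2e$, and $u$ is its only observation time within $e/2$ of $t_n$. For large $n$ this has probability $\asymp\theta/n$. So the event that exactly one subject is marked has probability $\asymp\theta$.

On $I$, the marked subject contributes to $N$ a step function with a single step, at $u$, of height at least $\Upsilon/8$. It contributes nothing to $Q$. Conditioning the other subjects to be unmarked at most doubles the expectation of a nonnegative function of them. By (E1), their contribution to $N$ has an oscillation over $I$ with mean
$$\lesssim(\theta e\,\ell^{2-2\alpha}/n)^{1/2}=\vartheta\Upsilon.$$
Furthermore,
$$\int_IQ\le\hat F_n(I^\ell)\cdot\mathbb P_n\sum_{|J|<\ell,\ J\cap I\ne\emptyset}|J|^{1-\alpha}.$$
The first factor is $\lesssim\ell$ by (5.14). The second has mean $\lesssim\ell^{3-\alpha}$, because $\alpha<2$. Note that $\ell^{4-\alpha}\asymp\vartheta\Upsilon|I|$.

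**The contradiction.** Apply Markov's inequality conditionally on the marking, and combine the preceding bounds with (3.1). With probability at least $c\theta-C\theta^{3/2}-o(1)$, there is a function $H$ on $I$ which is affine apart from a step at $u$ of height at least $\Upsilon/8$, and which satisfies
$$H\ge-C\vartheta\Upsilon\ \text{ at the atoms in }I,\qquad\int_IH_+\le C\vartheta\Upsilon|I|.$$
Here $c$ and $C$ do not depend on $\theta$, and $H$ is our approximation to $N-A-V-\lambda$. The probability is positive for small $\theta$ and large $n$.

Each side of $u$ in $I$ has length at least $|I|/4$. By (5.14), we may assume that each side has an atom in its first and in its last quarter. On the middle half of each side we then have $H\ge-C\vartheta\Upsilon$, so the average of $|H|$ there is $\lesssim\vartheta\Upsilon$. Since $H$ is affine on each side, $|H|\lesssim\vartheta\Upsilon$ on all of $I$. For small $\theta$, this contradicts the height of the step. ∎
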